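# TEDA: High Dimensional Transelliptical Discriminant Analysis at the Gaussian Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when the two classes become elliptical, with a common scatter matrix, after unknown increasing transformations of the features. The elliptical density is also unknown and is only required to be radially nonincreasing. We construct a polynomial time rank-based classifier, the *Transelliptical Discriminant Analysis* (TEDA). Suppose that the latent correlation matrix is well conditioned, the discriminant direction is $s$-sparse, and the dimension satisfies $d\ge\max\{n,s\sqrt{n\log n}\}$. If the Bayes risk is $1/2-\gamma$, the expected excess risk of TEDA is at most a constant times $(s/\gamma+\log^3n)\log d/n$. No moment, tail or smoothness condition is needed. For $s\ge\log^3n$ this matches the minimax lower bound for Gaussian data with known margins. In contrast, plug-in rules based on the marginal empirical distribution functions have worst case excess risk of order at least $n^{-1/2}$, even when all latent parameters are given. The method reads the relative scales of the observations off their ranks, and classifies a new point by comparison with training points of a similar scale.

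**Keywords:** high dimensional classification, transelliptical distribution, elliptical copula, minimax excess risk, rank-based statistics

## 1. Introduction

Sparse linear discriminant analysis is well understood for Gaussian data. Several methods estimate the discriminant direction directly (Cai and Liu, 2011; Fan et al., 2012; Mai et al., 2012). With $s$ relevant features among $d$ and a fixed class separation, the optimal excess risk is of order $s\log d/n$ (Cai and Zhang, 2019). This paper asks how much of the Gaussian assumption that rate requires.

The problem is as follows. A label $Y$ is uniform on $\{-1,1\}$ and $X\in\mathbb R^d$ is a feature vector. We observe $n$ independent points from each class and choose a classifier $h$. Its misclassification error is $\mathcal C(h):=\mathbb P(h(X)\ne Y)$. Its excess risk is $\mathcal E(h):=\mathcal C(h)-\mathcal C(h^*)$, where $h^*$ is the Bayes rule.

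Lin and Jeon (2003) assume only that $f(X)=(f_1(X_1),\dots,f_d(X_d))^T$ is Gaussian within each class, for unknown increasing functions $f_j$. The Copula Discriminant Analysis (CODA) of Han, Zhao and Liu (2013) brings this model to high dimensions. They prove that its excess risk tends to zero under an irrepresentable condition, moment conditions on the transformations, and a growth condition such as $s^2\log^2n\sqrt{\log d/n}\to0$. Mai and Zou (2015) study the same model. Zhao and Wegkamp (2014) allow class-specific margins, Cai and Zhang (2021) treat quadratic rules, and Chung et al. (2022) treat zero-inflated data.

All of these works assume a Gaussian copula, which excludes tail dependence. For graphical models and principal component analysis, that restriction was removed by passing to the *transelliptical* family, in which $f(X)$ is elliptical with an unknown radial law (Fang et al., 2002; Liu et al., 2012; Han and Liu, 2014). Those problems depend only on the latent correlation matrix, which Kendall's tau estimates under every radial law. Classification is different, because the Bayes rule depends on $f$ itself.

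Three difficulties arise. (1) The marginal law of $f_j(X_j)$ is unknown, so normal scores no longer estimate $f_j$, as Barber and Kolar (2018) point out. (2) Even knowledge of that law would not repair the usual plug-in rule, since observations of very large scale add noise to the marginal empirical distribution functions. (3) Observations of very small scale may form two clusters that do not overlap, and then their ranks say nothing about the distance between the clusters.

For the first difficulty we use the large dimension. Given three observations, we count the coordinates in which each one lies between the other two. These three counts estimate the angles of a triangle, and the angles determine the relative scales of the observations.

For the second, we fit one classifier for each scale, with weights that suppress training points of other scales. Theorem 10 shows that the unweighted plug-in rule loses a polynomial factor in $n$.

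For the third, we show that a single feature classifies all points of sufficiently small scale, and that these points can be recognized from ranks.

With $\gamma:=1/2-\mathcal C(h^*)$, the resulting classifier $\widehat h$ satisfies

$$\mathbb E\,\mathcal E(\widehat h)\le C\Big(\frac s\gamma+\log^3n\Big)\frac{\log d}{n}.$$

The constant depends only on the eigenvalue bounds for the latent correlation matrix. It does not depend on the radial law, the transformations or the signal strength. To our knowledge, no excess risk bound has been published for the case where both the margins and the radial law are unknown.

Classification of elliptical data with known margins is treated by Fan et al. (2015) and surveyed by Feng (2026). Derumigny and Fermanian (2022) identify the generator of an elliptical copula under regularity conditions and propose estimators for it. Our method does not use a global estimate of the generator. The idea of estimating the scale of an observation from its many coordinates is known when the margins are given (El Karoui, 2010).

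Section 2 defines the model and recalls three known inequalities. Section 3 constructs the classifier, Section 4 states the results, and Section 5 discusses their limits. The main proofs are in the appendices.

## 2. Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $v_J$, $A_{JJ}$ for subvectors and submatrices. The number $[x]_a^b$ is $x$ clipped to $[a,b]$. The variable $N$ is standard Gaussian with distribution function $\Phi$. We put $\bar\Phi:=1-\Phi$, and $\phi_\xi$ is the $N(0,\xi^2)$ density. Throughout,

$$\ell:=\log n,\qquad \varepsilon:=\sqrt{(\log d)/n}.$$

The positive constants $C,c$ depend only on the eigenvalue bound $M$ of Definition 6 and may change between occurrences. A *half-space* is a set $\{x:x_j\le t\}$ with $t\in[-\infty,\infty)$, or the complement of such a set. A *stump* is a classifier that equals $1$ on a half-space and $-1$ off it.

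### 2.1 The Transelliptical

We assume that there are strictly increasing functions $f_1,\dots,f_d$ such that

$$Z:=f(X)=Y\mu+\Sigma^{1/2}E. \tag{1}$$

Here $\mu\neq0$ and $\Sigma$ is a positive definite correlation matrix. The vector $E$ is independent of $Y$, and its density is a nonincreasing function of $\|E\|$. Examples are the Gaussian law, all its scale mixtures (such as the $t$, elliptical stable and Laplace laws), and the uniform law on a ball. We put

$$\beta:=\Sigma^{-1}\mu,\qquad \Delta:=(\mu^T\Sigma^{-1}\mu)^{1/2}.$$

The level sets of the density of $E$ are balls. We may therefore write $E=\xi V$, where $V$ is uniform on the centered ball of radius $\sqrt{d+2}$ and $\xi>0$ is independent of $(Y,V)$. We call $\xi$ the *scale* of the observation. Its law is arbitrary.

Given $(Y,\xi)$, the vector $Z$ is uniform on an ellipsoid centered at $Y\mu$. Hence $\eta:=\mathbb E(Y\mid Z,\xi)$ satisfies $\eta\,\beta^TZ\ge0$. It follows that $h^*(x)=\operatorname{sign}(\beta^Tf(x))$ is a Bayes rule, and that

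$$\mathcal E(h)=\mathbb E\big[|\eta|\,I(h\ne h^*)\big],\qquad \mathbb E(|\eta|\mid\xi)=\mathbb P(\xi|V_1|\le\Delta\mid\xi)\asymp1\wedge\frac\Delta\xi. \tag{2}$$

In particular,

$$\mathcal E(h)\le\mathbb E|\eta|=2\gamma,\qquad \gamma\asymp\mathbb E(1\wedge\Delta/\xi). \tag{3}$$

We compare $Z$ with its *Gaussian proxy*

$$Z^\circ:=Y\mu+\xi G,\qquad G\sim N(0,\Sigma)\text{ independent of }(Y,\xi).$$

### 2.2 Correlation Matrix Estimation and Concentration Inequalities

Let $\widehat\tau_{jj'}$ be Kendall's tau in the training points of class $1$, and let $\widehat\Sigma_{jj'}:=\sin(\pi\widehat\tau_{jj'}/2)$. In the next two lemmas the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**Lemma 1 (Barber and Kolar, 2018, Section 4)** *If $m\log d\le cn$, then with probability at least $1-1/d$,*
$$\max_{|J|\le m}\|(\widehat\Sigma-\Sigma)_{JJ}\|\le C\sqrt m\,\varepsilon.$$

**Lemma 2 (Chen et al., 2015, Theorem 1)** *Let $G^{(1)},\dots,G^{(m)}$ be independent $N(0,\Sigma)$ vectors. Let $U_j$ be a measurable function of $(G^{(1)}_j,\dots,G^{(m)}_j)$. Then*
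$$\mathbb E\exp\Big(\sum_jU_j\Big)\le\prod_j\big(\mathbb Ee^{MU_j}\big)^{1/M}.$$

For indicator variables $U_j$, Hoeffding's lemma then gives

$$\mathbb P\Big(\Big|\frac1d\sum_j(U_j-\mathbb EU_j)\Big|>t\Big)\le2e^{-2dt^2/M}. \tag{4}$$

For functions of at most linear growth, we apply Lemma 2 to $\lambda U_j$ and let $\lambda\to0$. This gives

$$\operatorname{Var}\sum_jU_j\le M\sum_j\operatorname{Var}U_j. \tag{5}$$

The last result is the relative deviation inequality of Vapnik and Chervonenkis.

**Lemma 3 (see Boucheron et al., 2005, Theorem 5.1)** *Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Suppose that a class of sets picks out at most $K$ subsets of any $2n$ points. With probability at least $1-8Ke^{-nt^2/4}$, every set $A$ in the class satisfies $|\sqrt{P_n(A)}-\sqrt{P(A)}|\le t$.*

## 3. Methods

### 3.1 The Connection between Ranks and Triangles

For $u,v,w\in\mathbb R^d$, define the *empirical angle* at $u$ by

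$$\widehat\theta(u;v,w):=\frac\pi d\,\#\{j:\ u_j\text{ lies strictly between }v_j\text{ and }w_j\}.$$

It is unchanged by increasing transformations of the coordinates. The same count underlies the modified band depth of López-Pintado and Romo (2009). Its interpretation as an angle comes from Sheppard's formula, as in random hyperplane hashing (Charikar, 2002).

**Lemma 4** *Let $U_u,U_v,U_w$ be independent Gaussian variables with a common mean and standard deviations $\xi_u,\xi_v,\xi_w$. Let $\theta_u/\pi$ be the probability that $U_u$ lies between the other two, and define $\theta_v,\theta_w$ likewise. The three angles are acute, they sum to $\pi$, and*

$$\tan\theta_u=\frac{(\xi_u^2\xi_v^2+\xi_u^2\xi_w^2+\xi_v^2\xi_w^2)^{1/2}}{\xi_u^2}. \tag{6}$$

*Consequently $\tan\theta_v/\tan\theta_u=\xi_u^2/\xi_v^2$. Moreover, $\theta_u$ is decreasing in $\xi_u$, and $\tan\theta_u\ge(\xi_v\vee\xi_w)/\xi_u$.*

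**Proof** Exactly one variable lies between the other two, so the angles sum to $\pi$. The variable $U_u$ is the middle one when $U_v-U_u$ and $U_w-U_u$ have opposite signs. By Sheppard's formula, $\cos\theta_u$ equals their correlation, which is $\xi_u^2/\sqrt{(\xi_u^2+\xi_v^2)(\xi_u^2+\xi_w^2)}$. This is (6), and the other claims follow from it. ■

### 3.2 Transelliptical Discriminant Analysis

Write the training points as $(x_i,y_i)$, $1\le i\le2n$. All thresholds below are training values or $-\infty$. Whenever several choices are possible, we decide by indices and ranks.

**Step 1: points of very small scale.** For two training points $a,a'$ of class $y$, put
$$\mathcal R(a,a'):=\{x:\widehat\theta(x;a,a')\ge\pi/5\}.$$
The pair is *admissible* if there is a half-space $\mathcal H$ such that, among the training points in $\mathcal R(a,a')$, exactly those of class $y$ lie in $\mathcal H$. Choose an admissible pair such that $\widehat\theta(u;a,a')\ge2\pi/9$ for every other point $u$ that belongs to an admissible pair of class $y$. The *core* of class $y$ is $\mathcal K_y:=\mathcal R(a,a')\cap\mathcal H$. If there is no such pair, the core is empty.

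**Step 2: a grid of scales.** A training point $a$ of class $1$ is a *candidate* if it belongs to a triple $(a,a',a'')$ of that class whose three empirical angles are within $0.1$ of $\pi/3$. Fix one such triple for each candidate. We estimate the ratio $\xi_u/\xi_a$ by

$$\widehat r_a(u):=\left[\,\left|\frac{\tan\widehat\theta(a;u,a')}{\tan\widehat\theta(u;a,a')}\right|^{1/2}\right]_{1/2}^{2}.$$

If $u=a'$ we use $a''$ in place of $a'$. If $u=a$, or if the ratio is indeterminate, we put $\widehat r_a(u):=1$. Now go through the candidates in order. Keep a candidate $u$ unless $|\widehat r_a(u)-1|\le0.02$ for some $a$ already kept. The candidates that are kept are the *anchors*.

**Step 3: one rule for each anchor.** Fix an anchor $a$ and put

$$\psi(r):=(1-|\log_2r|)_+,\qquad \widehat r_i:=\widehat r_a(x_i),\qquad \widehat\omega_i:=\psi^2(\widehat r_i).$$

If some stump $h$ satisfies $n^{-1}\sum_i\widehat\omega_iI(h(x_i)\ne y_i)\le\ell^2\varepsilon^2$, let $h_a$ be that stump. Otherwise define, for each class $y$ and coordinate $j$,

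$$\widehat p_y:=\frac1n\sum_{y_i=y}\widehat\omega_i,\qquad \widehat F_{jy}(t):=\frac1n\sum_{y_i=y}\widehat\omega_iI(x_{ij}\le t),\qquad \widehat H_y(z):=\frac1n\sum_{y_i=y}\widehat\omega_i\Phi(z/\widehat r_i).$$

Constant rules are stumps, so $\widehat p_y>\ell^2\varepsilon^2$. For $n\ge5$ we can therefore define the *score* and the *depth* of a value $t$ by

$$\widehat z_{jy}(t):=\widehat H_y^{-1}\Big([\widehat F_{jy}(t)]_{\varepsilon^2}^{\widehat p_y-\varepsilon^2}\Big),\qquad D_{jy}(t):=\widehat F_{jy}(t)\wedge\big(\widehat p_y-\widehat F_{jy}(t)\big).$$

The score estimates $(f_j(t)-y\mu_j)/\xi_a$. In subscripts we abbreviate $y=\pm1$ by $\pm$.

Let $m_{jy}$ be the unweighted lower sample median of coordinate $j$ in class $y$. Let $t_j$ maximize $D_{j+}\wedge D_{j-}$. We estimate $\mu_j/\xi_a$ by

$$\widehat\mu_j:=\begin{cases}\tfrac12\{\widehat z_{j+}(m_{j+})-\widehat z_{j+}(m_{j-})\}&\text{if both of these scores lie in }[-2,2],\\[2pt] \tfrac12\{\widehat z_{j-}(t_j)-\widehat z_{j+}(t_j)\}&\text{otherwise.}\end{cases} \tag{7}$$

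The first case lets large scales use the accurate class centers that small scales provide. We estimate $f_j/\xi_a$ by

$$\widehat f_j(t):=\widehat z_{jy}(t)+y\widehat\mu_j,\qquad\text{where }y\text{ maximizes }D_{jy}(t).$$

Finally, compute $\widehat\beta$ from $(\widehat\Sigma,\widehat\mu)$ as in Section 3.3, and put $h_a(x):=\operatorname{sign}(\widehat\beta^T\widehat f(x))$.

**Step 4: prediction.** If $x$ lies in a core $\mathcal K_y$, put $\widehat h(x):=y$. Otherwise, if some anchor satisfies $|\widehat r_a(x)-1|\le0.05$, put $\widehat h(x):=h_a(x)$. In the remaining case put $\widehat h(x):=1$.

### 3.3 Algorithms

We compute $\widehat\beta$ by iterative hard thresholding (Blumensath and Davies, 2009), with an enlarged support as in Jain et al. (2014). This does not require $\widehat\Sigma$ to be positive semidefinite. Let $k:=\lceil17M^4s\rceil$, and let $\Pi_k$ keep the $k$ entries of largest absolute value. Starting from $\beta^{(0)}=0$, run

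$$\beta^{(t+1)}:=\Pi_k\big(\beta^{(t)}-M^{-1}(\widehat\Sigma\beta^{(t)}-\widehat\mu)\big)$$

for $\lceil4M^2\ell\rceil$ steps. The last iterate is $\widehat\beta$.

**Lemma 5** *Let $\mu=\Sigma\beta$ with $\|\beta\|_0\le s$, and let the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Suppose that for all $|J|\le3k$,*
$$\|(\widehat\Sigma-\Sigma)_{JJ}\|\le\tau_1\le\frac1{2M},\qquad\|(\widehat\mu-\mu)_J\|\le\tau_2.$$
*Then $\|\widehat\beta-\beta\|\le C(\tau_1\|\beta\|+\tau_2)+\|\beta\|/n$.*

**Proof** Let $x$ be the argument of $\Pi_k$ at step $t$, let $K$ be the set that is kept, and let $S$ be the support of $\beta$. Put $J:=K\cup S\cup\operatorname{supp}\beta^{(t)}$. We have
$$\Pi_kx-\beta=(x-\beta)_{K\cup S}-x_{S\setminus K},\qquad \|x_{S\setminus K}\|^2\le\frac s{k-s}\|x_{K\setminus S}\|^2\le\frac{\|(x-\beta)_J\|^2}{16M^4}.$$
Since $\|I-\widehat\Sigma_{JJ}/M\|\le1-1/(2M^2)$, we also have
$$\|(x-\beta)_J\|\le\Big(1-\frac1{2M^2}\Big)\|\beta^{(t)}-\beta\|+\tau_1\|\beta\|+\tau_2.$$
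Together these give $\|\beta^{(t+1)}-\beta\|\le(1-\frac1{4M^2})\|\beta^{(t)}-\beta\|+2(\tau_1\|\beta\|+\tau_2)$. Iterating proves the claim. ■

### 3.4 Computational Cost

The empirical angles and Steps 1 and 2 take $O(n^3d)$ operations. Kendall's tau takes $O(d^2n\log n)$. There are at most $n$ anchors. Each needs $O(nd+dk\log n)$ operations and $O(d)$ inversions of a univariate increasing function. A prediction needs $O(nd)$ operations and at most $k$ inversions.

## 4. Theoretical Properties

**Definition 6** *For $M\ge1$, the class $\mathcal P(d,s,M)$ consists of all laws of the form (1) such that $\|\beta\|_0\le s$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.*

The class places no restriction on $f$, on $\Delta$, or on the law of $\xi$.

**Theorem 7 (Excess Risk)** *Let $n\ge5$, and assume the following.*

*Condition 1: The law of $(X,Y)$ belongs to $\mathcal P(d,s,M)$.*

*Condition 2: $d\ge\max\{n,\ s\sqrt{n\log n}\}$.*

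*Let $1/2-\gamma$ be the Bayes risk. Then, for a constant $C$ depending only on $M$,*

$$\mathbb E\,\mathcal C(\widehat h)-\mathcal C(h^*)\le\min\left\{2\gamma,\ C\Big(\frac s\gamma+\log^3n\Big)\frac{\log d}n\right\}.$$

**Remark 8** *The classifier uses $s$ and $M$, and no other information about the model. There is no irrepresentable condition and no lower bound on the nonzero coefficients. The law of $\xi$ may depend on $(n,d)$ and may spread over arbitrarily many orders of magnitude. Condition 2 holds if $d\ge n$ and $s\le\sqrt{n/\log n}$. It also holds for all $s\le n/\log n$ if $d\ge n^{3/2}$.*

The next corollary shows that the unknown margins and the unknown radial law together cost at most a constant factor.

**Corollary 9 (Minimax Rate)** *Assume Condition 2. Let $\log^3n\le s\le n/\log d$ and $0<\gamma_0\le1/3$. For all $n$ larger than an absolute constant,*

$$\inf_{\widetilde h}\ \sup_{P\in\mathcal P(d,s,M):\ \gamma\ge\gamma_0}\mathbb E\,\mathcal E(\widetilde h)\ \asymp\ \min\left\{\sqrt{\frac{s\log d}n},\ \frac{s\log d}{n\gamma_0}\right\},$$

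*with constants depending only on $M$. TEDA attains the upper bound for all $\gamma_0$ simultaneously. The lower bound already holds for Gaussian data with $\Sigma=I$ and known $f$.*

A natural alternative would be to estimate the radial law, put the corresponding quantile function in place of $\Phi^{-1}$, and proceed as in CODA. The next theorem shows that even the oracle version of this plan is polynomially slower. Let $\widetilde F_{jy}$ be the unweighted empirical distribution function of coordinate $j$ in class $y$.

**Theorem 10 (Marginal Plug-in Rules)** *There is an absolute constant $c>0$ with the following property. For all $n\ge20$ and $d\ge1$, there is a law $P\in\mathcal P(d,1,1)$ with $\gamma\ge1/5$ under which every rule of the form*

$$h(x)=\varphi\big((\widetilde F_{jy}(x_j))_{j\le d,\ y=\pm1}\big)$$

*has $\mathbb E\,\mathcal E(h)\ge c/\sqrt n$. Here $\varphi$ is any nonrandom function, and it may depend on $P$.*

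For $d=n$, Theorem 7 bounds the excess risk of TEDA under the same law by $C(\log n)^4/n$.

## 5. Discussions

In high dimensions, the Gaussian rate for sparse discriminant analysis holds over all transelliptical models with a radially nonincreasing latent density. The features that are irrelevant to the label are useful here, because they reveal the scale of each observation.

The results have several limits. For $s<\log^3n$, the upper bound can exceed the Gaussian rate by a factor of up to $\log^3n$. We do not know the minimax rate when Condition 2 fails, in particular when $d$ is much smaller than $n$. We treat equal priors, or equivalently the balanced error; with unequal priors the Bayes rule is in general not linear in $f(x)$. Finally, the numerical thresholds in Section 3 were chosen to simplify the proofs, and we have not tested the method on data.

## Appendix A. Proof of Theorem 7

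The classifier only compares values within a coordinate. We may therefore take $f$ to be the identity, so that $X=Z$. The bound $2\gamma$ is (3). For the other bound we may assume that

$$\sqrt s\,\varepsilon\le c_0\gamma\qquad\text{and}\qquad n\ge n_0, \tag{8}$$

where $c_0$ is chosen small and then $n_0$ large, both depending only on $M$. Indeed, if the first inequality fails, then $2\gamma\le2s\varepsilon^2/(c_0^2\gamma)$. If the second fails, the bound holds after enlarging $C$. Under (8) we have $s\le n$ and $1/n\le\varepsilon^2\le c_0^2$.

Define the cutoff scale

$$\sigma_0:=\frac{\|\mu\|_\infty}{10\sqrt\ell}.$$

We have $\|\beta\|\le\sqrt M\Delta$ and $\Delta^2=\beta^T\mu\le\sqrt s\,\|\beta\|\,\|\mu\|_\infty$. Together with the Cauchy–Schwarz inequality and Condition 2, this gives

$$\|\mu\|_\infty\le\Delta,\qquad\|\mu\|^2\le M\Delta^2,\qquad \frac{\Delta^2}{\sigma_0^2}\le100Ms\ell\le Cd\varepsilon. \tag{9}$$

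Put $D:=d+2$. The vector $V$ has the law of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$. We can thus couple each observation with its proxy so that

$$Z=Y\mu+\xi G/\chi,\qquad D\chi^2\sim\chi^2_D. \tag{10}$$

The first lemma transfers excess risk bounds from the proxy to the model. Write $\mathcal E(h\mid\xi)$ and $\mathcal E^\circ(h\mid\xi)$ for the conditional excess risks over $h^*$ when the test point is $Z$ and $Z^\circ$, respectively.

**Lemma 11** *If $h$ depends on at most $k$ coordinates, then $\mathcal E(h\mid\xi)\le C\mathcal E^\circ(h\mid\xi)$.*

**Proof** For $m\le D/2$, any $m$ coordinates of $V$ have density $g_m(\|x\|^2)$, where

$$g_m(t)=\frac{\Gamma(D/2)}{\Gamma((D-m)/2)(\pi D)^{m/2}}\Big(1-\frac tD\Big)_+^{(D-m-2)/2}.$$

The Gaussian analogue is $g_m^\circ(t)=(2\pi)^{-m/2}e^{-t/2}$. The ratio $g_m/g_m^\circ$ is largest at $t=m+2$. By Stirling's formula it is at most

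$$C(1-m/D)^{-(D-m-1)/2}e^{-m/2}\cdot(1-m/D)^{(D-m-2)/2}e^{m/2+1}\le C.$$

Let $J$ be the union of the support of $\beta$ and the coordinates used by $h$, and let $m:=|J|$. For large $n$, Condition 2 gives $m+2\le D/2$. Since $-g_m'=\pi g_{m+2}$, and likewise for $g_m^\circ$, we obtain

$$|g_m(t)-g_m(t')|\le C|g_m^\circ(t)-g_m^\circ(t')|\qquad\text{for all }t,t'\ge0.$$

Put $q_y(z):=(z-y\mu_J)^T\Sigma_{JJ}^{-1}(z-y\mu_J)/\xi^2$. Because $\mu_J=\Sigma_{JJ}\beta_J$, we have $q_--q_+=4\beta_J^Tz/\xi^2$. Hence

$$\mathcal E(h\mid\xi)=\frac1{2\xi^m\sqrt{\det\Sigma_{JJ}}}\int_{\{h\ne h^*\}}|g_m(q_+(z))-g_m(q_-(z))|\,dz.$$

The same formula with $g_m^\circ$ gives $\mathcal E^\circ(h\mid\xi)$, and the claim follows. ■

The next lemma collects the probabilistic bounds.

**Lemma 12** *With probability at least $1-C/n$, the following statements hold. Here $u$ in (e) may also be the test point.*

*(a) $\|(\widehat\Sigma-\Sigma)_{JJ}\|\le C\sqrt s\,\varepsilon$ for all $|J|\le3k$.*

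*(b) For all $y$, all $j$ and all intervals $A,J\subset\mathbb R$,*
$$\left|\Big\{\frac1n\sum_{y_i=y}I(\xi_i\in A,\ x_{ij}-y\mu_j\in J)\Big\}^{1/2}-\mathbb P(\xi\in A,\ \xi N\in J)^{1/2}\right|\le C\varepsilon.$$

*(c) Let $a,a'$ be training points of the same class, and let $\mathcal H$ be a half-space. For either class $y$, if $\mathcal R(a,a')\cap\mathcal H$ contains no training point of class $y$, then its probability under class $y$ is at most $C\varepsilon^2$.*

*(d) Some stump correctly classifies all training points of scale at most $3\sigma_0$.*

*(e) Let $u,v,w$ be distinct training points, with $v,w$ in the same class. Then*
$$\widehat\theta(u;v,w)\le\sqrt{\xi_v^2+\xi_w^2}\big/\xi_u+C\varepsilon.$$
*Suppose in addition that $u$ is in that class, or that $\xi_u\vee(\xi_v\wedge\xi_w)\ge\sigma_0/4$. Then each of the three empirical angles is within $C\varepsilon$ of its value in Lemma 4.*

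**Proof** Part (a) is Lemma 1.

For (b), apply Lemma 3 to rectangles in $(\xi,Z_j)$, with $K=d(2n+1)^4$. The total variation distance between $V_1$ and $N$ is at most $C/d$ (Diaconis and Freedman, 1987). Replacing $V_1$ by $N$ therefore changes the square root of a probability by at most $C/\sqrt d\le C\varepsilon$.

For (c), condition on $a,a'$ and apply Lemma 3 to the other points, with $K=2d(2n+1)$. Then take a union bound over pairs.

For (d), fix $j$ with $|\mu_j|=\|\mu\|_\infty$. With probability at least $1-C/n$, all $2n+1$ points satisfy $|G_j|\le3\sqrt\ell$ and $|\chi^{-1}-1|\le C\varepsilon\le0.01$. If $\xi\le3\sigma_0$, then (10) gives $|Z_j-Y\mu_j|<|\mu_j|$. So the sign of $\mu_jZ_j$ is the label.

For (e), condition on all labels and scales. When $|\chi^{-1}-1|\le C\varepsilon$ for all points, two points $u,v$ can be ordered differently from their proxies in coordinate $j$ only if

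$$|Z^\circ_{uj}-Z^\circ_{vj}|\le C\varepsilon(\xi_u|G_{uj}|+\xi_v|G_{vj}|). \tag{11}$$

We claim that (11) has probability at most $C\varepsilon$. Suppose that $\xi_u\ge\xi_v$, and condition on $G_{vj}$. For a fixed number $x_0$, (11) then implies
$$|G_{uj}-x_0|\le2C\varepsilon|G_{vj}|\qquad\text{or}\qquad|G_{uj}-x_0|\le2C\varepsilon|G_{uj}|.$$
The first event has probability $O(\varepsilon)$. The second confines $\log|G_{uj}|$, which has a bounded density, to an interval of length $O(\varepsilon)$. This proves the claim.

Now apply (4) to the indicators of (11) and to the betweenness indicators of the proxies. Since $d\ge n$, a union bound over triples shows that every empirical angle is within $C\varepsilon$ of its conditional expectation for the proxies. It remains to evaluate these expectations.

The probability that $Z^\circ_{uj}$ lies between the other two values is at most
$$\frac{\mathbb E|Z^\circ_{vj}-Z^\circ_{wj}|}{\sqrt{2\pi}\,\xi_u}=\frac{\sqrt{\xi_v^2+\xi_w^2}}{\pi\xi_u}.$$
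This gives the first assertion. If all three points are in one class, Lemma 4 gives the second.

Otherwise the mean of $Z^\circ_{uj}$ is shifted by $t=\pm2\mu_j$ relative to the other two. Each of the three betweenness probabilities is an even function of $t$. Differentiating the density of $Z^\circ_{uj}$ bounds its second derivative by $C/\xi_u^2$. Shifting the other two variables by $-t$ instead gives the bound $C/(\xi_v\wedge\xi_w)^2$. On averaging over $j$, the shift changes each expected angle by at most $C\|\mu\|^2/(d\sigma_0^2)$. By (9) this is at most $C\varepsilon$. ■

Let $\mathcal G'$ be the event of Lemma 12. Let $\mathcal G\supset\mathcal G'$ be the event that its statements about the training data hold. By (8), we may assume that the errors in (e) are at most $0.01$.

**Lemma 13** *With probabilities taken over both the training data and the test point,*
$$\mathbb P(\mathcal G',\ X\in\mathcal K_{-Y})+\mathbb P(\mathcal G',\ \xi\le\sigma_0,\ X\notin\mathcal K_Y)\le C\varepsilon^2.$$

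**Proof** The first term is bounded by Lemma 12(c). For the second, fix a class $y$. If fewer than two of its training points have scale at most $\sigma_0$, then $\mathbb P(\xi\le\sigma_0)\le C\varepsilon^2$ by (b), and we are done.

Otherwise let $v$ have the largest scale among these points, and let $v'$ be another of them. By (e), every training point $u\in\mathcal R(v,v')$ satisfies $\pi/5\le\sqrt2\sigma_0/\xi_u+0.01$, so $\xi_u\le3\sigma_0$. By (d), the pair $(v,v')$ is admissible.

Among all points in admissible pairs of class $y$, take one of largest scale, together with an admissible partner. By Lemma 4, the angle at any other such point is at least $\pi/4>2\pi/9+0.01$. Hence Step 1 finds a pair $(a,a')$.

Let $\theta(x)$ be the angle (6) at a point of scale $x$ when the other two scales are $\xi_a,\xi_{a'}$. Then $\theta(\xi_v)\ge2\pi/9-0.01$. This follows from the choice of the pair if $v\notin\{a,a'\}$, and from Lemma 4 otherwise. The function $\theta$ is decreasing, and $2\pi/9-0.02>\pi/5$. So on $\mathcal G'$, a test point of class $y$ with $\xi\le\xi_v$ lies in $\mathcal R(a,a')$.

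By (c), the set $\mathcal R(a,a')\setminus\mathcal H$ has probability at most $C\varepsilon^2$ under class $y$. The interval $(\xi_v,\sigma_0]$ contains no training scale of class $y$. By (b), it also has probability at most $C\varepsilon^2$. ■

**Lemma 14** *Let $a$ be a candidate. Let $u$ be a point of class $1$, or any point with $\xi_u\vee\xi_a\ge\sigma_0/2$. Then*

$$\big|\widehat r_a(u)-[\xi_u/\xi_a]_{1/2}^2\big|\le C\varepsilon\le0.005. \tag{12}$$

*This holds on $\mathcal G$ for training points and on $\mathcal G'$ for the test point. On $\mathcal G$, the scales of any two anchors differ by a factor of at least $1.01$.*

**Proof** The true angles of the triple $(a,a',a'')$ are within $0.11$ of $\pi/3$. By Lemma 4, its scales agree within a factor of $2$. So Lemma 12(e) applies to $(u,a,a')$. Put
$$A_1:=\sin\theta_a\cos\theta_u,\qquad A_2:=\cos\theta_a\sin\theta_u.$$
Then $A_1/A_2=\xi_u^2/\xi_a^2$. Since $\tan\theta_{a'}\ge1/2$, we also have $A_1+A_2=\sin\theta_{a'}\ge1/\sqrt5$. The clipped value of $|A_1/A_2|^{1/2}$ is a Lipschitz function of $|A_1|/(|A_1|+|A_2|)$. It therefore changes by at most $C\varepsilon$ when the angles are replaced by the empirical ones. This proves (12). The last claim follows from (12) and the rule in Step 2. ■

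Put $I_0:=[0.9,1.1]$. For an anchor $a$, define the following quantities, with the training data held fixed:

$$\Delta_a:=\Delta/\xi_a,\qquad p_a:=\mathbb E\,\psi^2(\xi/\xi_a),\qquad\mathcal E_a:=\mathbb E\big[I(\xi/\xi_a\in I_0)\,\mathcal E^\circ(h_a\mid\xi)\big].$$

The main estimate is proved in Appendix B.

**Lemma 15** *On $\mathcal G$, every anchor with $\xi_a\ge\sigma_0/2$ satisfies*

$$\mathcal E_a\le C\varepsilon^2\Big\{\frac{s\,p_a(1\wedge\Delta_a)}{\gamma^2}+s(\Delta_a\wedge\Delta_a^{-2})+\sqrt s+\ell^2\Big\}.$$

**Proof of Theorem 7** We integrate $|\eta|I(\widehat h\ne h^*)$ over the training data and the test point. The complement of $\mathcal G'$ contributes at most $C/n$. On $\mathcal G'$ there are four cases.

(i) *The test point lies in a core, or $\xi\le\sigma_0$.* The integrand is at most the conditional probability that $\widehat h(X)\ne Y$. By Lemma 13, this case contributes at most $C\varepsilon^2$.

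(ii) *$\xi>n\Delta$.* By (2), this case contributes at most $C/n$.

(iii) *$\sigma_0<\xi\le n\Delta$, and no anchor matches in Step 4.* By (9), this range of scales is covered by $C\ell$ intervals whose endpoints have ratio $1.01$. Suppose that the interval containing $\xi$ also contains three training scales of class $1$. By (6), these three points are candidates. By Step 2 and (12), each of them has a scale ratio within $0.025$ of $1$ to some anchor. That anchor matches the test point, by (12) again.

So the present case requires $\xi$ to fall in an interval with at most two such training scales. By Lemma 12(b), each such interval has probability at most $C\varepsilon^2$. The contribution is at most $C\ell\varepsilon^2$.

(iv) *$\sigma_0<\xi\le n\Delta$, and Step 4 uses $h_a$.* By (12), $\xi/\xi_a\in I_0$, so $\xi_a\in[\sigma_0/2,2n\Delta]$. The rule $h_a$ depends only on the training data and uses at most $k$ coordinates. By Lemma 11, the contribution given the training data is at most $C\sum_a\mathcal E_a$, where the sum is over anchors in this range.

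The anchors are geometrically separated, so there are at most $C\ell$ of them in the range. For the same reason, and by (3),

$$\sum_a(\Delta_a\wedge\Delta_a^{-2})\le C,\qquad\sum_ap_a(1\wedge\Delta_a)\le C\,\mathbb E(1\wedge\Delta/\xi)\le C\gamma.$$

Lemma 15 now bounds this case by $C\varepsilon^2(s/\gamma+s+\ell\sqrt s+\ell^3)$. Since $\ell\sqrt s\le s+\ell^2$ and $\gamma\le1/2$, the theorem follows. ■

## Appendix B. Proof of Lemma 15

Fix training data in $\mathcal G$ and an anchor with $\xi_a\ge\sigma_0/2$. Divide all latent quantities by $\xi_a$. Then $\xi_a=1$, $\Delta=\Delta_a$, and $\gamma$ is unchanged. Write $p:=p_a$. Expectations in this appendix are over a new proxy point, which we denote by $Z=Y\mu+\xi G$. Note that $\psi^2\ge1/2$ on $I_0$.

For intervals $J$, define

$$Q(J):=\mathbb E\big[\psi^2(\xi)I(\xi N\in J)\big],$$

$$\widehat Q_{jy}(J):=\frac1n\sum_{y_i=y}\widehat\omega_iI(x_{ij}-y\mu_j\in J),\qquad\widehat Q_y(J):=\frac1n\sum_{y_i=y}\widehat\omega_i\,\mathbb P(\widehat r_iN\in J).$$

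Both $Q$ and $\widehat Q_y$ are mixtures of centered Gaussians with standard deviations in $[1/2,2]$. Put $S(z):=Q((z,\infty))$.

**Lemma 16** *For all $j,y$ and all intervals $J$, both $\widehat Q_{jy}(J)^{1/2}$ and $\widehat Q_y(J)^{1/2}$ are within $C\varepsilon$ of $Q(J)^{1/2}$.*

**Proof** The functions $\psi(r)$ and $\psi(r)\mathbb P(rN\in J)^{1/2}$ are Lipschitz on $[1/2,2]$, uniformly in $J$. For the second function this follows from
$$|\mathbb P(rN\in J)^{1/2}-\mathbb P(r'N\in J)^{1/2}|\le\|\sqrt{\phi_r}-\sqrt{\phi_{r'}}\|_{L^2}\le C|r-r'|.$$
Both functions vanish outside $(1/2,2)$. By (12) and the triangle inequality for the Euclidean norm, replacing every $\widehat r_i$ by $\xi_i$ changes each square root by at most $C\varepsilon$.

Next, we have
$$\psi^2(\xi)=\int_0^1I(\psi^2(\xi)>t)\,dt,\qquad\mathbb P(\xi N\in J\mid\xi)=\int I(\xi x\in J)\,d\Phi(x).$$
Each indicator restricts $\xi$ to an interval. So after the replacement, both empirical quantities are averages of empirical probabilities of rectangles, and $Q(J)$ is the corresponding average of population probabilities. Lemma 12(b) and Minkowski's inequality complete the proof. ■

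If $h_a$ is a stump, Lemma 16 gives $\mathbb E[\psi^2(\xi)I(h_a(Z)\ne Y)]\le C\ell^2\varepsilon^2$. This proves Lemma 15 in that case.

From now on, suppose that Step 3 finds no stump. Put $q:=S(\|\mu\|_\infty)$, and choose $j$ with $|\mu_j|=\|\mu\|_\infty$. The rule $\operatorname{sign}(\mu_jz_j)$ has weighted training error at most $2(\sqrt q+C\varepsilon)^2$. This error exceeds $\ell^2\varepsilon^2$, so for large $n$,

$$p\ge q\ge\ell^2\varepsilon^2/4. \tag{13}$$

In particular $p/2\le\widehat p_y\le2p$. Put

$$\delta:=\varepsilon/\sqrt p\le2/\ell,\qquad B(z):=(1+z)\Big(1\wedge\frac\varepsilon{\sqrt{S(z)}}\Big)\quad(z\ge0).$$

The function $B$ is increasing. Lemma 16 also gives

$$\Big|\sqrt{D_{jy}(t)}-\sqrt{S(|t-y\mu_j|)}\Big|\le C\varepsilon. \tag{14}$$

**Lemma 17** *There is a constant $C_1$ such that the following statements hold.*

*(a) If $z=t-y\mu_j$ and $S(|z|)\ge C_1\varepsilon^2$, then $|\widehat z_{jy}(t)-z|\le C\varepsilon/\sqrt{S(|z|)}\le1/2$.*

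*(b) If $t,t'\in[\mu_j-3,\mu_j+3]$, then*
$$|\widehat z_{j+}(t')-\widehat z_{j+}(t)-(t'-t)|\le C\big(\delta\sqrt{|t'-t|}+\delta^2\big).$$

*(c) For every $t$, $\ |\widehat f_j(t)-t|\le|\widehat\mu_j-\mu_j|+CB\big(\big||t|-|\mu_j|\big|\big)$.*

**Proof** (a) By symmetry, suppose that $z\ge0$, and write $\widehat z:=\widehat z_{jy}(t)$. For large $C_1$, Lemma 16 shows that the clipping in the score is inactive. It also gives

$$\widehat Q_y((\widehat z,\infty))=\widehat Q_{jy}((z,\infty))=\widehat Q_y((z,\infty))\Big\{1+O\big(\varepsilon/\sqrt{S(z)}\big)\Big\}.$$

Every Gaussian component of $\widehat Q_y$ has hazard rate at least $c$ on $[-1,\infty)$, and hence so does the mixture. Taking logarithms gives $1\wedge|\widehat z-z|\le C\varepsilon/\sqrt{S(z)}$. For large $C_1$ the right side is at most $1/2$.

(b) Suppose that $t<t'$. Let $z,z'\in[-3,3]$ be the residuals and $\widehat z,\widehat z'$ the scores. Since $S(3)\ge cp$, part (a) applies by (13). So the scores are unclipped and lie within $C\delta$ of the residuals. Lemma 16 gives

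$$\widehat Q_+((\widehat z,\widehat z'])=\widehat Q_{j+}((z,z'])=\widehat Q_+((z,z'])+O\big(\varepsilon\sqrt{p(z'-z)}+\varepsilon^2\big).$$

On $[-4,4]$ the density of $\widehat Q_+$ is of order $p$ and is $Cp$-Lipschitz. Its averages over the two intervals therefore agree within a factor $1+O(\delta)$. Dividing by the average density and using $z'-z\le6$ proves (b).

(c) Put $z_*:=||t|-|\mu_j||=\min_y|t-y\mu_j|$, and let $y$ be the class of larger depth. Let $C_2$ be a large constant. If $S(z_*)\ge C_2\varepsilon^2$, then (14) gives $S(|t-y\mu_j|)\ge S(z_*)/4$, and (a) proves the claim.

Suppose instead that $S(z_*)<C_2\varepsilon^2$. Then $B(z_*)\ge c(1+z_*)$. By (13) we have $z_*>|\mu_j|$, so $|t-y\mu_j|\le3z_*$. From $p\bar\Phi(2z_*)\le S(z_*)$ and (13) we get $z_*\ge c\sqrt{\log(p/\varepsilon^2)}$. On the other hand, $\widehat Q_y((z,\infty))\le2pe^{-z^2/8}$ for $z\ge0$. The clipping therefore ensures that
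$$|\widehat z_{jy}(t)|\le C\sqrt{\log(p/\varepsilon^2)}\le Cz_*.$$
So the error of the score is at most $Cz_*\le CB(z_*)$. ■

Define three relative errors:

$$\vartheta_1^2:=\frac{s\varepsilon^2}{\gamma^2},\qquad\vartheta_2^2:=\frac{\sqrt s\,\varepsilon^2}{p\Delta},\qquad\vartheta_3^2:=\frac{\varepsilon^2}q,\qquad\vartheta:=\max_i\vartheta_i.$$

We always have $\mathcal E_a\le Cp(1\wedge\Delta)$. If $\vartheta_2>c_0$, this is at most $C\sqrt s\,\varepsilon^2/c_0^2$, and Lemma 15 holds. Also $\vartheta_1\le c_0$ by (8), and $\vartheta_3\le2/\ell$ by (13). We may thus assume that $\vartheta\le c_0$. The constants below do not depend on $c_0$.

**Lemma 18** *We have $\|(\widehat\mu-\mu)_J\|\le C\vartheta\Delta$ for all $|J|\le3k$, and $\|\widehat\beta-\beta\|\le C\vartheta\Delta$.*

**Proof** We first bound the error of the medians. Let $F(t):=\mathbb E\Phi(t/\xi)$. This function is concave on $[0,\infty)$, and $F(\Delta)-1/2\ge c\gamma$ by (3). Hence $F(t)-1/2\ge c\gamma t/\Delta$ for $0\le t\le\Delta$. By Lemma 12(b), $|F(m_{jy}-y\mu_j)-1/2|\le C\varepsilon$. In view of (8), this gives

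$$|m_{jy}-y\mu_j|\le\zeta:=C\Delta\varepsilon/\gamma.$$

Consider the first case of (7). Scores are monotone in $t$, so Lemma 17(a) shows that both medians lie in $[\mu_j-3,\mu_j+3]$. Their difference is within $2\zeta$ of $2\mu_j$. Lemma 17(b) then gives
$$|\widehat\mu_j-\mu_j|\le C\big(\zeta+\delta\sqrt{|\mu_j|}+\delta^2\big).$$

In the second case, Lemma 17(a) shows that one median lies outside $[\mu_j-1,\mu_j+1]$. Hence $2|\mu_j|+\zeta>1$. Comparing the depths at $t_j$ and at $0$, and using (13) and (14), we get $S(|t_j-y\mu_j|)\ge q/4$ for both $y$. By Lemma 17(a),
$$|\widehat\mu_j-\mu_j|\le C\vartheta_3\le C\vartheta_3(2|\mu_j|+\zeta).$$

We now sum the squares over $J$, using $\|\mu\|\le C\Delta$ and $\|\mu_J\|_1\le C\sqrt s\,\Delta$:

$$\|(\widehat\mu-\mu)_J\|^2\le C\big(s\zeta^2+\delta^2\sqrt s\,\Delta+s\delta^4+\vartheta_3^2\Delta^2\big)\le C\Delta^2\big(\vartheta_1^2+\vartheta_2^2+\vartheta_2^4+\vartheta_3^2\big).$$

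This proves the first claim. The second follows from Lemmas 5 and 12(a). ■

**Proof of Lemma 15** Put
$$b:=\beta/\Delta,\qquad\widehat b:=\widehat\beta/\Delta,\qquad\rho:=\mu/\Delta.$$
By Lemma 18, $\|\widehat b-b\|\le C\vartheta$. Since $\widehat b$ is $k$-sparse, we also have $\|\widehat b\|\le C$ and $\|\widehat b\|_1\le C\sqrt s$.

Write $G=\rho G_0+W$, where $G_0:=b^TG$ is standard Gaussian and independent of $W$. Then

$$T:=b^TZ=Y\Delta+\xi G_0,\qquad Z=\rho T+\xi W.$$

For the proxy, $\mathbb E(Y\mid Z,\xi)=\tanh(\Delta T/\xi^2)$. Therefore

$$\mathcal E_a=\mathbb E\Big[I(\xi\in I_0)\tanh(\Delta|T|/\xi^2)\,I(h_a(Z)\ne\operatorname{sign}T)\Big]. \tag{15}$$

For $\xi\in I_0$, define

$$\Lambda_\xi(t):=\mathbb E\big[\tanh(\Delta|T|/\xi^2)I(|T|\le t)\mid\xi\big]=\int_0^t\{\phi_\xi(\Delta-x)-\phi_\xi(\Delta+x)\}\,dx.$$

With $\kappa:=\Delta\wedge\Delta^{-2}$, we have

$$\Lambda_\xi(t)\le C\kappa t^2\qquad\text{for all }t\ge0. \tag{16}$$

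Indeed, if $\Delta\le1$, the integrand is at most $C\Delta x$. If $\Delta>1$ and $t\le\Delta/2$, it is at most $Cx/\Delta^2$. If $\Delta>1$ and $t>\Delta/2$, we use $\Lambda_\xi\le1$.

*Reduction to three events.* Suppose that $\xi\in I_0$ and $h_a(Z)\ne\operatorname{sign}T$. Then

$$|T|\le|(\widehat b-b)^TZ|+\sum_j|\widehat b_j|\,|\widehat f_j(Z_j)-Z_j|.$$

For small $c_0$, the first term is at most $|T|/2+C\vartheta|N|$, where $N$ is standard Gaussian and independent of $(T,\xi)$. Put $z_j:=||Z_j|-|\mu_j||$. Lemmas 17(c) and 18 give

$$|T|\le C\vartheta(\Delta+|N|)+C\sum_j|\widehat b_j|B(z_j). \tag{17}$$

We always have $z_j\le\xi|G_j|$. If $|T|\le\Delta\vee1$, we also have
$$-|\mu_j|\le|Z_j|-|\mu_j|\le|\rho_j|(|T|-\Delta)+\xi|W_j|\le|\rho_j|+\xi|W_j|,$$
and so $B(z_j)\le B(|\mu_j|)+B(|\rho_j|+\xi|W_j|)$. Treating $|\mu_j|\le1$ and $|\mu_j|>1$ separately shows that $B(|\mu_j|)\le CB(0)+2\vartheta_3|\mu_j|$. Moreover, $\sum_j|\widehat b_j||\mu_j|\le C\Delta$. Define

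$$\Psi(g):=\sum_j|\widehat b_j|B(\xi|g_j|),\qquad\Psi^*:=\sum_j|\widehat b_j|B(|\rho_j|+\xi|W_j|).$$

Then (17) implies at least one of the events

$$A_1:=\{|T|\le C\vartheta(\Delta+|N|)\},\qquad A_2:=\{\Delta\vee1<|T|\le C\Psi(G)\},\qquad A_3:=\{|T|\le C\Psi^*\}.$$

We bound their contributions to (15).

*The event $A_1$.* By (16), its contribution is at most $Cp(1\wedge\Delta)\vartheta^2$. If $\vartheta=\vartheta_1$, this is the first term in the lemma. If $\vartheta=\vartheta_2$, it is at most $C\sqrt s\,\varepsilon^2$.

Suppose that $\vartheta=\vartheta_3\le2/\ell$. We discard the event $|N|>2\sqrt\ell$, whose probability is at most $2/n^2$. If $\Delta>5\sqrt\ell$, then $A_1$ forces $|T|\le\Delta/2$, and $\Lambda_\xi(\Delta/2)\le\bar\Phi(\Delta/2.2)\le1/n$.

If $\Delta\le5\sqrt\ell$, then $A_1$ forces $|T|\le t:=C\vartheta_3\sqrt\ell$, and $t\Delta\le C$. For $0\le x\le t$, the Mills ratio bound gives

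$$\phi_\xi(\Delta-x)-\phi_\xi(\Delta+x)\le2\phi_\xi(\Delta)\sinh(\Delta x/\xi^2)\le C\ell x\,\bar\Phi(\Delta/\xi).$$

The contribution is then at most $C\ell t^2S(\Delta)$. Since $\Delta\ge\|\mu\|_\infty$, we have $S(\Delta)\le q$. So the contribution is at most $C\ell^2\vartheta_3^2q=C\ell^2\varepsilon^2$.

*The events $A_2$ and $A_3$.* On $A_2$ we have $\tanh(\Delta|T|/\xi^2)\le C\kappa T^2\le C\kappa\Psi(G)^2$. Given $\xi$, the variable $\Psi^*$ is independent of $T$. So by (16), $A_3$ contributes at most $C\kappa\,\mathbb E[I(\xi\in I_0)\Psi^{*2}]$.

To compare $\Psi^*$ with $\Psi$, note that on the event $|G_0|\ge2$,
$$|\rho_j|+\xi|W_j|\le\xi\max_\pm|W_j\pm\rho_jG_0|,\qquad\text{and hence}\qquad\Psi^*\le\Psi(W+\rho G_0)+\Psi(W-\rho G_0).$$
That event has a fixed positive probability and is independent of $W$. Both vectors $W\pm\rho G_0$ are $N(0,\Sigma)$. Therefore $\mathbb E(\Psi^{*2}\mid\xi)\le C\,\mathbb E(\Psi(G)^2\mid\xi)$.

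The two events together thus contribute at most $C\kappa\,\mathbb E[I(\xi\in I_0)\Psi(G)^2]$. By (5),

$$\mathbb E(\Psi(G)^2\mid\xi)\le Cs\,\big\{\mathbb E(B(\xi|N|)\mid\xi)\big\}^2+C\,\mathbb E(B(\xi|N|)^2\mid\xi). \tag{18}$$

For the first term, let $p_0:=\mathbb P(\xi\in I_0)$, which we may assume to be positive. For $\xi\in I_0$ we have $S(\xi|x|)\ge(p_0/2)\bar\Phi(1.23|x|)$. Since $1.23^2<2$,

$$\mathbb E(B(\xi|N|)\mid\xi)\le\frac{C\varepsilon}{\sqrt{p_0}}\,\mathbb E\frac{1+|N|}{\sqrt{\bar\Phi(1.23|N|)}}\le\frac{C\varepsilon}{\sqrt{p_0}}.$$

So the first term of (18) integrates over $\{\xi\in I_0\}$ to at most $Cs\varepsilon^2$.

The second term integrates to at most $C\int_0^\infty B^2\,dQ$. The range $z>4\sqrt\ell$ contributes at most $C/n$ to this integral. On the remaining range, the substitution $v=S(z)$ gives at most

$$C\ell\int_0^1\Big(1\wedge\frac{\varepsilon^2}v\Big)dv\le C\ell^2\varepsilon^2.$$

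Since $\kappa\le1$, the events $A_2$ and $A_3$ contribute at most $C\varepsilon^2(s\kappa+\ell^2)$. This completes the proof. ■

## Appendix C. Proof of Corollary 9

Put $r:=s\log d/n\le1$. As $s\ge\ell^3$, Theorem 7 bounds the excess risk by $\min\{2\gamma,Cr/\gamma\}$. For $\gamma\ge\gamma_0$ this is at most $C\min\{\sqrt r,r/\gamma_0\}$.

The lower bound is the usual Gaussian argument (compare Cai and Zhang, 2019). We include it to cover small $\gamma_0$. Since $d/s\ge\sqrt n$ and $d/s\ge d/n$, we have $d/s\ge d^{1/3}$.

By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$ such that $\log|\mathcal V|\ge cs\log d$ and distinct elements are at distance at least $1/2$. For a small absolute constant $c_1$, put

$$\Delta:=3\gamma_0\vee\sqrt r\le1,\qquad\alpha:=c_1\sqrt r/\Delta,\qquad\mu_v:=\Delta\big(\sqrt{1-\alpha^2}\,e_1+\alpha v\big).$$

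Under $P_v$, let $X\mid Y\sim N(Y\mu_v,I)$. This law belongs to the class, because $\gamma=\Phi(\Delta)-1/2\ge\Delta/3\ge\gamma_0$.

Half the absolute difference of the two class densities equals $e^{-\Delta^2/2}\sinh|\mu_v^Tx|$ times the standard Gaussian density. Let $v\ne v'$. Where the two Bayes rules disagree, any classifier $h$ disagrees with one of them. So for a standard Gaussian vector $U$,

$$\mathcal E_v(h)+\mathcal E_{v'}(h)\ge e^{-1/2}\,\mathbb E\Big[\big(|\mu_v^TU|\wedge|\mu_{v'}^TU|\big)I\big(\mu_v^TU\cdot\mu_{v'}^TU<0\big)\Big]\ge c\Delta\alpha^2.$$

The last step uses polar coordinates in the plane of $\mu_v$ and $\mu_{v'}$, whose angle lies between $\alpha/2$ and $\pi/2$.

The Kullback–Leibler divergence between the two laws of the training sample is
$$n\|\mu_v-\mu_{v'}\|^2\le4c_1^2s\log d.$$
For small $c_1$, Fano's inequality shows that the minimax excess risk is at least $c\Delta\alpha^2=cc_1^2r/\Delta$. This is of order $\min\{\sqrt r,r/\gamma_0\}$. ■

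## Appendix D. Proof of Theorem 10

Let $X=Ye_1+\sigma G$ with $G\sim N(0,I)$. Put $p:=0.01/\sqrt n$. Let $\sigma$ be independent of $(Y,G)$ and take the values $1/L$, $1$ and $L$ with probabilities $1/2-p$, $p$ and $1/2$. We take $L$ large, depending on $n$. The law belongs to $\mathcal P(d,1,1)$ and has $\gamma\ge1/5$. As in (15),

$$\mathcal E(h)\ge p\,\mathbb E\big[\tanh|X_1|\,I(h(X)\ne\operatorname{sign}X_1)\mid\sigma=1\big]. \tag{19}$$

Condition on the values of $\sigma$ in the training sample. By the inequalities of Markov and Hoeffding, the following holds with probability at least $1/2$: each class has at least $n/4$ points with $\sigma=L$ and at most $0.08\sqrt n$ points with $\sigma=1$. We work on this event.

Consider a test point with $\sigma=1$ and $X_1=\pm z$, where $1/4\le z\le1/2$. The count $n\widetilde F_{1y}(X_1)$ is a sum of three independent terms. As $L\to\infty$, uniformly in $z$, they behave as follows.

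- The term from $\sigma=1/L$ becomes deterministic, with the same value for $z$ and $-z$.
- The term from $\sigma=L$ converges to a $\text{Binomial}(m,1/2)$ variable with $m\ge n/4$.
- The term from $\sigma=1$ lies between $0$ and $0.08\sqrt n$.

Shifting a $\text{Binomial}(m,1/2)$ variable by an integer $t$ changes its law by at most $|t|/\sqrt m$ in total variation. So the joint laws of $(\widetilde F_{1+}(X_1),\widetilde F_{1-}(X_1))$ at $z$ and at $-z$ are within $0.32+o(1)$ of each other. We fix $L$ so large that this distance is at most $1/2$.

Given the scales, the other arguments of $\varphi$ are independent of these two, and their law does not depend on $X_1$. Hence, conditionally on the scales,

$$\mathbb P(h(X)=-1\mid X_1=z)+\mathbb P(h(X)=1\mid X_1=-z)\ge1/2.$$

Given $\sigma=1$, the density of $X_1$ is even and is bounded below on $[1/4,1/2]$. Integrating over $z$ in (19) gives $\mathbb E\,\mathcal E(h)\ge cp$, which proves the theorem. ■
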